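\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\algbox}[1]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\linewidth}#1\end{minipage}}\par\medskip}

\title{On the ergodic complexity of inertial Tseng and forward-backward methods at and beyond the critical inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alves and Marcavillaca proved an $\mathcal O(1/N)$ ergodic rate for inertial under-relaxed splitting methods when the constant inertia $\alpha$ and the relaxation $\tau$ lie strictly below a curve through $(1/3,1)$. For $0<\alpha<1$ and $0<\tau\le1$, we study the best worst-case gap after $N$ iterations. For Tseng's method on monotone $L$-Lipschitz mixed variational inequalities, with stepsizes of bounded total variation, its order is $N^{-1}$ below the curve, $N^{-3/4}$ on it, and $N^{-1/2}$ above it. The ergodic mean attains these orders with a constant stepsize depending on $N$. The lower bounds hold in $\R^4$, allow adaptive stepsizes, and apply to any output computed from the run. For the forward-backward method with constant stepsize, applied to the sum of a cocoercive and a general maximal monotone operator, the order on the curve is $N^{-1/2}$, and above it the worst-case gap does not decay. The restriction on the stepsizes of Tseng's method is needed: two alternating stepsizes restore $\mathcal O(1/N)$ on the curve. If $\tau>2(1-\alpha)$, however, no stepsizes in $]0,1/L]$ improve on $N^{-1/2}$.
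\end{abstract}

\section*{Introduction}

Inertial proximal methods for monotone inclusions are usually analyzed under an upper bound on the inertia. The classical one is $\alpha<1/3$, due to Alvarez and Attouch \cite{AA}. Alves and Marcavillaca \cite{AM} added inertia and under-relaxation to the hybrid proximal extragradient (HPE) method of Solodov and Svaiter \cite{SS}. Under a condition linking inertia, relaxation and error tolerance, their Assumption (A), they extended the $\mathcal O(1/N)$ ergodic bound of Monteiro and Svaiter \cite{MS} to constant inertia. The same bound then follows for inertial proximal point, Tseng and forward-backward methods. Its constant tends to infinity at the boundary of the admissible region.

We ask how far this ergodic theorem can be extended. Examples of non-convergent iterates do not settle the question, since an orbit that circles a solution may have an excellent average, and since the stepsize can be tuned to the number of iterations. It turns out that the three methods behave differently on the boundary. Take $\alpha=1/3$, no under-relaxation, and constant stepsizes. The proximal point method keeps the ergodic rate $N^{-1}$. The best rate of Tseng's method is exactly $N^{-3/4}$, and that of the forward-backward method is exactly $N^{-1/2}$. We also find the correct dependence of the bounds on the distance to the boundary.

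\medskip\noindent
Section \ref{sec:pre} fixes the setting, reviews earlier work and summarizes the results. Section \ref{sec:hpe} proves an ergodic bound for the inertial HPE method that remains valid on the boundary. Section \ref{sec:up} gives upper bounds for the two splitting methods (Theorems \ref{th:tseng}, \ref{th:alt} and \ref{th:fb}), and Section \ref{sec:low} gives lower bounds (Theorems \ref{th:low}, \ref{th:any} and \ref{th:fblow}). Section \ref{sec:cr} lists the questions left open.

\section{Setting, earlier results and notation}\label{sec:pre}

\subsection{The problem and the error measure}

In a real Hilbert space $\HH$ we consider
\begin{equation}\label{eq:mip}
0\in T(z):=F(z)+B(z).
\end{equation}
Here $B$ is maximal monotone, and $F$ is monotone and $L$-Lipschitz on a closed convex set $\Omega\supset\operatorname{dom}B$. Then $T$ is maximal monotone \cite[Proposition A.1]{MS2}. An \emph{instance} consists of these data and a starting point $z_0$ with $\norm{z_0-z^*}\le D$ for some solution $z^*$. For fixed $L,D>0$ we use three classes of instances:
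\begin{itemize}
\item $\mathcal L$, the class of all instances;
\item $\mathcal V$, the mixed variational inequalities, for which $B=\partial g$ with $g$ proper, closed and convex;
\item $\mathcal C$, the instances with $\Omega=\HH$ and $(1/L)$-cocoercive $F$.
\end{itemize}
The classes $\mathcal L$ and $\mathcal C$ are those of \cite[Section 3]{AM}.

Recall that $v\in T^\varepsilon(z)$ means $\inner{z-z'}{v-v'}\ge-\varepsilon$ whenever $v'\in T(z')$. We measure errors by the restricted gap (cf.\ \cite{Nes})
\[
\gap(z):=\sup\{\inner{z-z'}{v'}\;:\;v'\in T(z'),\ \norm{z'-z_0}\le 2D\}\ge0 .
\]
Directly from the definitions,
\begin{equation}\label{eq:cert}
v\in T^\varepsilon(z)\quad\Longrightarrow\quad \gap(z)\le\varepsilon+(\norm{z-z_0}+2D)\norm v .
\end{equation}
Our upper bounds hold for the residuals $(\norm v,\varepsilon)$ used in \cite{AM,MS} as well as for the gap. By \eqref{eq:cert}, our lower bounds on the gap also bound $D\norm v+\varepsilon$ from below at every point within distance $\mathcal O(D)$ of $z_0$.

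\subsection{Inertia, relaxation and the critical curve}

Throughout, the inertia $\alpha\in\,]0,1[$ and the relaxation $\tau\in\,]0,1]$ are constant. Define the \emph{margin}
\begin{equation}\label{eq:Delta}
\Delta:=1-\frac{\tau(2\alpha^2-\alpha+1)}{2(1-\alpha)^2}.
\end{equation}
We call $\{\Delta=0\}$ the \emph{critical curve}. It passes through $(\alpha,\tau)=(1/3,1)$, and $\Delta>0$ below it. For constant inertia and relative-error tolerance $\sigma$, Assumption (A) of \cite{AM} is equivalent to
\begin{equation}\label{eq:A}
\frac{\sigma}{1+\sigma}<\Delta .
\end{equation}
The bound on the ergodic residual $\varepsilon$ in \cite[Theorem 2.8]{AM} contains the reciprocal of the slack in \eqref{eq:A}. The stepsizes allowed there are at most $\sigma/L$ for Tseng's method \cite{Tse} and at most $2\sigma^2/L$ for the forward-backward method. As $\Delta\downarrow0$, the resulting bounds are therefore at best of order $LD^2/(\Delta^2N)$ and $LD^2/(\Delta^3N)$, respectively.

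Bo\c t, Sedlmayer and Vuong \cite{BSV} proved weak convergence of a relaxed inertial Tseng method, with constant or adaptive nonincreasing stepsizes, under the same inequality \eqref{eq:A}. The relaxed inertial forward-backward method with stepsize $\lambda$ converges when $\lambda L/4<\Delta$; see Attouch and Cabot \cite{AC} and Maul\'en, Fierro and Peypouquet \cite[Section 4.3]{MFP}. For inertial iterations of quasi-nonexpansive maps, \cite[Theorem 4]{MFP} provides a nonincreasing Lyapunov sequence on the boundary of the parameter region and a pointwise rate in its interior. These results do not cover either splitting method with $\Delta\le0$.

\subsection{The model for lower bounds}

The \emph{record} of a run consists of the points it generates and the values of $F$ it computes. A \emph{policy} knows $N,L,D,\alpha,\tau,\HH,\Omega$ and $z_0$. It selects each stepsize $\lambda_k$ as a function of the record so far. After $N$ iterations it outputs a point, which may be any function of the record. Thus all weighted averages and extrapolations are allowed.

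We say that the stepsizes have \emph{variation at most $V$}, where $V\ge1$, if
\begin{equation}\label{eq:BV}
\sum_{k=1}^N|\lambda_k-\lambda_{k-1}|\le V/L,\qquad\text{where }\lambda_0:=0 .
\end{equation}
Every monotone sequence in $]0,1/L]$ satisfies \eqref{eq:BV} with $V=2$.

For general first-order methods in large dimension, the optimal order of the gap is $1/N$ \cite{Nem,OX}. Lower bounds of order $N^{-1/2}$ are known for the last iterate of the extragradient method \cite{GPDO}, but averaging overcomes them. The lower bounds below concern specific methods and cannot be overcome by any processing of the run.

\subsection{Summary of the results}

For $N\ge1$ put
\begin{equation}\label{eq:psi}
\delta:=|\Delta|+\frac1{\sqrt N},\qquad
\psi:=\begin{cases}1/(N\sqrt\delta\,),&\Delta\ge0,\\[1mm] \sqrt{\delta/N},&\Delta\le0.\end{cases}
\end{equation}
\begin{itemize}
\item[(i)] For the inertial Tseng method on $\mathcal V$, with stepsizes of variation at most a fixed $V$, the best worst-case gap has order $LD^2\psi$. If $\Delta\ge0$, the same holds on $\mathcal L$ (Theorems \ref{th:tseng} and \ref{th:low}).
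\item[(ii)] For the inertial forward-backward method on $\mathcal C$, with a constant stepsize in $]0,2/L]$ and $\Delta\ge0$, the order is $LD^2/(N\delta)$ (Theorems \ref{th:fb} and \ref{th:fblow}).
\item[(iii)] Condition \eqref{eq:BV} cannot be dropped from (i) on the critical curve (Theorem \ref{th:alt}). For fixed parameters with $\tau>2(1-\alpha)$, it can be replaced by $\lambda_k\le1/L$ (Theorem \ref{th:any}).
\end{itemize}
The constants in (i) and (ii) are uniform on compact sets of parameters $(\alpha,\tau)$. Hence, for $\Delta>0$ and $N\ge\Delta^{-2}$, the factors $\Delta^{-2}$ and $\Delta^{-3}$ above improve to $\Delta^{-1/2}$ and $\Delta^{-1}$, and no further for these stepsizes. For fixed $(\alpha,\tau)$ the orders are as follows.
\begin{center}
\begin{tabular}{lllccc}
\hline
method & class & stepsizes & $\Delta>0$ & $\Delta=0$ & $\Delta<0$\\
\hline
Tseng & $\mathcal V$ & bounded variation & $N^{-1}$ & $N^{-3/4}$ & $N^{-1/2}$\\
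Tseng & $\mathcal L$ & constant, at most $1/L$ & $N^{-1}$ & $N^{-3/4}$ & no decay\\
forward-backward & $\mathcal C$ & constant, at most $2/L$ & $N^{-1}$ & $N^{-1/2}$ & no decay\\
\hline
\end{tabular}
\end{center}

\subsection{Conventions}

We fix a compact set $K\subset\,]0,1[\,\times\,]0,1]$ containing $(\alpha,\tau)$. Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\mathcal O(\cdot)$, depend only on $K$. Unnumbered constants may change from line to line. We regard $\CC^n$ as $\R^{2n}$, so its inner product is the real part of the Hermitian one.

Given $\lambda_k>0$ and $v_k\in T^{\varepsilon_k}(\tilde z_k)$, let $\Lambda_N:=\sum_{k=1}^N\lambda_k$ and
\[
\tilde z^a_N:=\sum_{k=1}^N\frac{\lambda_k}{\Lambda_N}\tilde z_k,\qquad
v^a_N:=\sum_{k=1}^N\frac{\lambda_k}{\Lambda_N}v_k,\qquad
\varepsilon^a_N:=\sum_{k=1}^N\frac{\lambda_k}{\Lambda_N}\big(\varepsilon_k+\inner{\tilde z_k-\tilde z^a_N}{v_k}\big).
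\]
For maximal monotone $T$, the transportation formula \cite[Theorem 2.3]{BSS} states that $\varepsilon_N^a\ge0$ and $v_N^a\in T^{\varepsilon_N^a}(\tilde z_N^a)$. We write
\[
\mathrm{err}_N:=D\norm{v_N^a}+\varepsilon_N^a+\gap(\tilde z_N^a).
\]

\section{The inertial HPE method up to the critical curve}\label{sec:hpe}

In this section $T$ is any maximal monotone operator with a zero $z^*$ such that $\norm{z_0-z^*}\le D$. We consider Algorithm 1 of \cite{AM} with constant inertia.

\algbox{
{\bf Algorithm 1. Inertial under-relaxed HPE method}\\[1mm]
{\bf Input:} $z_0=z_{-1}\in\HH$ and $\sigma\in[0,1[$. For $k=1,\dots,N$:
\begin{itemize}
\item[{\bf 1:}] Set $w_{k-1}:=z_{k-1}+\alpha(z_{k-1}-z_{k-2})$.
\item[{\bf 2:}] Obtain $\lambda_k>0$, $\varepsilon_k\ge0$, $\tilde z_k$ and $v_k\in T^{\varepsilon_k}(\tilde z_k)$ with
\begin{equation}\label{eq:hpe}
\norm{\lambda_kv_k+\tilde z_k-w_{k-1}}^2+2\lambda_k\varepsilon_k\le\sigma^2\norm{\tilde z_k-w_{k-1}}^2 .
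\end{equation}
\item[{\bf 3:}] Set $z_k:=w_{k-1}-\tau\lambda_kv_k$.
\end{itemize}}

We define $w_N$ by the formula in Step 1. Put
\[
h:=\frac{\tau}{1-\alpha},\qquad a:=\frac{\alpha^2h}{1-\alpha},\qquad \nu:=\frac{(1+\alpha)a}{2},
\qquad\text{so that}\qquad \Delta=1-a-\frac h2 .
\]
On $K$, the numbers $h,a,\nu$ are bounded and bounded away from zero. Define
\[
s_k:=\lambda_kv_k,\qquad m_k:=\frac{z_{k-1}-z_k}{h},\qquad p_k:=m_{k-1}-s_k,\qquad y_k:=w_k-am_k .
\]
Steps 1 and 3 give $m_k=\alpha m_{k-1}+(1-\alpha)s_k$ and $y_k=z_k-\alpha hm_k/(1-\alpha)$. Consequently
\begin{equation}\label{eq:rec}
m_{k-1}=s_k+p_k,\qquad m_k=s_k+\alpha p_k,\qquad y_k=y_{k-1}-hs_k .
\end{equation}
For $k\ge2$ these identities yield $w_{k-2}-w_{k-1}=h(s_{k-1}+\alpha^2p_{k-1})$, and then
\begin{equation}\label{eq:shift}
s_{k-1}=s_k+p_k-\alpha p_{k-1},\qquad
w_{k-2}-w_{k-1}=h\big(s_k+p_k-\alpha(1-\alpha)p_{k-1}\big).
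\end{equation}
Both the upper and the lower bounds rest on the energy
\[
E_k:=\frac1{2h}\norm{y_k-z^*}^2+\frac{a}{2(1-\alpha)}\norm{m_k}^2 .
\]

\begin{lemma}\label{lm:energy}
For any sequences related as in Steps 1 and 3, with arbitrary $z_0$, $z_{-1}$, $\{s_k\}$ and $z^*$,
\begin{equation}\label{eq:energy}
E_k-E_{k-1}=-\inner{w_{k-1}-z^*}{s_k}+(1-\Delta)\norm{s_k}^2-\nu\norm{p_k}^2 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:rec} and $y_{k-1}=w_{k-1}-a(s_k+p_k)$, the increment of the first term of $E_k$ is
\[
-\inner{w_{k-1}-z^*}{s_k}+\Big(a+\frac h2\Big)\norm{s_k}^2+a\inner{p_k}{s_k}.
\]
The increment of the second term is $-a\inner{p_k}{s_k}-\nu\norm{p_k}^2$.
\end{proof}

\noindent{\bf Remark.} Identities of this kind are known. For $(\alpha,\tau,\sigma)=(1/3,1,0)$ and constant stepsize, Algorithm 1 is the two-step backward differentiation formula, and \eqref{eq:energy} expresses its G-stability \cite{Dah}. The sequence $y_k$ is standard in the analysis of momentum methods \cite{GFJ}. The vector $p_k$ is a multiple of the second difference of the iterates, and such a term also appears in \cite[Lemma 2]{MFP}.

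\medskip
Let $e_k:=w_{k-1}-\tilde z_k-s_k$ and $\bar E:=\max_{0\le k\le N}E_k$, and define
\begin{align*}
S_k&:=\sum_{j=1}^k\norm{s_j}^2,& G_k&:=\sum_{j=1}^k\big(\inner{\tilde z_j-z^*}{s_j}+\lambda_j\varepsilon_j\big),\\
P_k&:=\sum_{j=1}^k\norm{p_j}^2,& R_k&:=\sum_{j=1}^k\big(\lambda_j\varepsilon_j-\inner{e_j}{s_j}\big).
\end{align*}
We have $G_k\ge0$ because $0\in T(z^*)$. Also $m_0=0$ and $E_0\le D^2/(2h)$. Summing \eqref{eq:energy} gives
\begin{equation}\label{eq:sum}
E_k+G_k=E_0+R_k-\Delta S_k-\nu P_k .
\end{equation}
The definition of $E_k$ and \eqref{eq:rec} show that, for all indices up to $N$,
\begin{equation}\label{eq:bdd}
\norm{y_k-z^*},\ \norm{m_k},\ \norm{w_k-z^*},\ \norm{s_k}\ \le\ C\sqrt{\bar E}.
\end{equation}
The next inequality, of Landau--Kolmogorov type, shows that over $N$ iterations the term $\nu P_k$ acts as an additional margin of order $N^{-1/2}$.

\begin{lemma}\label{lm:interp}
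There is $c_1>0$ such that $c_1N^{-1/2}S_k\le\frac\nu2P_k+\frac14\bar E$ for $1\le k\le N$.
\end{lemma}
\begin{proof}
By \eqref{eq:rec},
\[
\inner{y_j-z^*}{m_j}-\inner{y_{j-1}-z^*}{m_{j-1}}
=-h\norm{s_j}^2-\inner{h\alpha s_j+(1-\alpha)(y_{j-1}-z^*)}{p_j}.
\]
Summing, and using \eqref{eq:bdd} and the Cauchy--Schwarz inequality, we get $S_k\le C\bar E+C\sqrt{N\bar EP_k}$. Hence $N^{-1/2}S_k\le C(\bar E+P_k)$.
\end{proof}

\begin{proposition}\label{pr:erg}
Suppose that $E_k+G_k\le C'D^2+\frac12\bar E$ for $1\le k\le N$. Then
\begin{equation}\label{eq:erg}
\mathrm{err}_N\le\frac{CD^2}{(1-\sigma)\Lambda_N},
\end{equation}
where $C$ depends only on $K$ and $C'$.
\end{proposition}
\begin{proof}
Taking the maximum over $k$ gives $\bar E\le CD^2$, and then $G_N\le CD^2$. By \eqref{eq:hpe}, $\norm{w_{k-1}-\tilde z_k}\le\norm{s_k}/(1-\sigma)$. So \eqref{eq:bdd} gives $\norm{\tilde z^a_N-z^*}\le CD/(1-\sigma)$. The identities
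\[
\Lambda_Nv_N^a=\frac{y_0-y_N}{h},\qquad
\Lambda_N\varepsilon_N^a=G_N-\inner{\tilde z_N^a-z^*}{\Lambda_Nv_N^a}
\]
now bound the two residuals, and \eqref{eq:cert} bounds the gap.
\end{proof}

\begin{theorem}[ergodic bound for Algorithm 1]\label{th:hpe}
If $\sigma/(1+\sigma)\le\Delta+c_1N^{-1/2}$, then Algorithm 1 satisfies \eqref{eq:erg}, with $C$ depending only on $K$.
\end{theorem}
\begin{proof}
Condition \eqref{eq:hpe} reads $\norm{e_k}^2+2\lambda_k\varepsilon_k\le\sigma^2\norm{s_k+e_k}^2$. It implies $\norm{s_k}\le(1+\sigma)\norm{s_k+e_k}$ and
\[
2\lambda_k\varepsilon_k-2\inner{e_k}{s_k}\le\norm{s_k}^2-(1-\sigma^2)\norm{s_k+e_k}^2\le\frac{2\sigma}{1+\sigma}\norm{s_k}^2 .
\]
Thus $R_k-\Delta S_k\le c_1N^{-1/2}S_k$. Apply \eqref{eq:sum}, Lemma \ref{lm:interp} and Proposition \ref{pr:erg}.
\end{proof}

\noindent{\bf Remark.} The slack in \eqref{eq:A} no longer appears in the constant. In particular, the exact method ($\sigma=0$) has the rate $\mathcal O(D^2/\Lambda_N)$ on the critical curve.

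\section{Upper bounds for the inertial Tseng and forward-backward methods}\label{sec:up}

\subsection{The inertial Tseng method}

The following is Algorithm 3 of \cite{AM} with constant inertia.

\algbox{
{\bf Algorithm 2. Inertial under-relaxed Tseng method for \eqref{eq:mip}}\\[1mm]
{\bf Input:} $z_0=z_{-1}\in\HH$. For $k=1,\dots,N$:
\begin{itemize}
\item[{\bf 1:}] Set $w_{k-1}:=z_{k-1}+\alpha(z_{k-1}-z_{k-2})$, and let $w'_{k-1}$ be its projection onto $\Omega$.
\item[{\bf 2:}] Select $\lambda_k>0$ and set $\tilde z_k:=(\lambda_kB+I)^{-1}\big(w_{k-1}-\lambda_kF(w'_{k-1})\big)$.
\item[{\bf 3:}] Set $z_k:=(1-\tau)w_{k-1}+\tau\big[\tilde z_k-\lambda_k\big(F(\tilde z_k)-F(w'_{k-1})\big)\big]$.
\end{itemize}}

In the notation of Section \ref{sec:hpe}, this method has
\begin{equation}\label{eq:ek}
\varepsilon_k=0,\qquad e_k=\lambda_k\big(F(w'_{k-1})-F(\tilde z_k)\big),\qquad
v_k=\frac{w_{k-1}-\tilde z_k-e_k}{\lambda_k}\in T(\tilde z_k).
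\end{equation}
In this subsection we assume $\lambda_kL\le\sigma\le1/2$ for all $k$. Since $\tilde z_k\in\Omega$, we have $\norm{e_k}\le\sigma\norm{w_{k-1}-\tilde z_k}$. So Algorithm 2 is an instance of Algorithm 1 (see also \cite[Proposition 3.1]{AM}), and
\begin{equation}\label{eq:es}
\norm{e_k}\le2\sigma\norm{s_k}.
\end{equation}
The general estimate for $R_k$ is linear in $\sigma$. To reach the exponent $3/4$ we need one that is quadratic in $\sigma$. This is immediate when $\Omega=\HH$. For general $\Omega$ we control the effect of the projections along the whole run.

\begin{lemma}\label{lm:proj}
There is $C_1$ such that, for $1\le k\le N$,
\begin{equation}\label{eq:key}
E_k+G_k\le CD^2+(C_1\sigma^2-\Delta)S_k-\frac\nu2P_k .
\end{equation}
\end{lemma}
\begin{proof}
Let $n_j:=w_{j-1}-w'_{j-1}$ and $q_j:=w'_{j-1}-\tilde z_j$, so that $s_j=n_j+q_j-e_j$. Monotonicity of $F$ gives $\inner{e_j}{q_j}\ge0$, and the projection inequality gives $\inner{n_j}{q_j}\ge0$. Hence
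\begin{equation}\label{eq:two}
-\inner{e_j}{s_j}\le\norm{e_j}^2+\norm{e_j}\norm{n_j},\qquad
\norm{n_j}^2\le\inner{n_j}{s_j}+\norm{e_j}\norm{n_j}.
\end{equation}
The vector $n_j$ is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,\Omega)^2$ at $w_{j-1}$. So, for $j\ge2$,
\[
\inner{n_j}{w_{j-2}-w_{j-1}}\le\tfrac12\norm{n_{j-1}}^2-\tfrac12\norm{n_j}^2 .
\]
Together with \eqref{eq:shift} and \eqref{eq:two}, this gives
\[
\norm{n_j}^2\le\frac{\norm{n_{j-1}}^2-\norm{n_j}^2}{2h}+\norm{n_j}\big(\norm{e_j}+\norm{p_j}+\norm{p_{j-1}}\big).
\]
Also $\norm{n_1}\le D$, because $z^*\in\Omega$. Let $Q_k:=\sum_{j=1}^k\norm{n_j}^2$. Summing and using \eqref{eq:es}, we obtain $Q_k\le CD^2+2\sqrt{Q_k}\,(\sigma\sqrt{S_k}+\sqrt{P_k})$. Therefore $\sqrt{Q_k}\le CD+2\sigma\sqrt{S_k}+2\sqrt{P_k}$. The first inequality in \eqref{eq:two} and Young's inequality now give
\[
R_k\le4\sigma^2S_k+2\sigma\sqrt{S_kQ_k}\le C_1\sigma^2S_k+\frac\nu2P_k+D^2 .
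\]
Insert this in \eqref{eq:sum}.
\end{proof}

Above the critical curve we need a second estimate for $S_k$. It is available when $B$ is a subdifferential.

\begin{lemma}\label{lm:sub}
If $B=\partial g$ and $\lambda_k\equiv\lambda=\sigma/L$, then $S_N\le C(D^2+\sigma^2N\bar E)$.
\end{lemma}
\begin{proof}
The function $\tilde g:=g-g(z^*)+\inner{F(z^*)}{\cdot-z^*}$ is nonnegative and vanishes at $z^*$. The Moreau envelope $\Phi(w):=\min_x\{\lambda\tilde g(x)+\frac12\norm{x-w}^2\}$ is convex and satisfies $0\le\Phi(w)\le\frac12\norm{w-z^*}^2$. Its gradient
\[
\nabla\Phi(w)=w-(\lambda B+I)^{-1}(w-\lambda F(z^*))
\]
is $1$-Lipschitz. Put $\theta_k:=s_k-\nabla\Phi(w_{k-1})$. Resolvents are nonexpansive, so \eqref{eq:es} and \eqref{eq:bdd} give
\[
\norm{\theta_k}\le\lambda\norm{F(w'_{k-1})-F(z^*)}+\norm{e_k}\le C\sigma\sqrt{\bar E}.
\]
Convexity and the descent lemma, both applied at $w_{k-1}$, yield
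\[
\Phi(z_k)-\Phi(z_{k-1})\le-h\inner{s_k-\theta_k}{m_k}+\frac{\tau^2}{2}\norm{s_k}^2 .
\]
Taking squared norms in $\alpha m_{k-1}=m_k-(1-\alpha)s_k$ gives
\[
-h\inner{s_k}{m_k}=\frac{h}{2(1-\alpha)}\big(\alpha^2\norm{m_{k-1}}^2-\norm{m_k}^2\big)-\frac\tau2\norm{s_k}^2 .
\]
Since $\tau\le1$ and $m_0=0$, summation leads to
\[
\frac{h(1+\alpha)}{2}\sum_{k=1}^N\norm{m_k}^2\le\frac{D^2}{2}+h\sum_{k=1}^N\norm{\theta_k}\norm{m_k}.
\]
Hence $\sum_{k=1}^N\norm{m_k}^2\le C(D^2+\sigma^2N\bar E)$. The claim follows from $(1-\alpha)s_k=m_k-\alpha m_{k-1}$.
\end{proof}

\begin{theorem}[ergodic rate of Algorithm 2]\label{th:tseng}
There is $c_2>0$ such that Algorithm 2 with $\lambda_k\equiv c_2/(LN\psi)\le1/(2L)$ satisfies
\[
\mathrm{err}_N\le CLD^2\psi
\]
on every instance in $\mathcal L$ if $\Delta\ge0$, and on every instance in $\mathcal V$ if $\Delta<0$.
\end{theorem}
\begin{proof}
Let $\sigma:=c_2/(N\psi)$. Then $\sigma\le\sqrt2\,c_2\le1/2$ for small $c_2$, and $\Lambda_N=c_2/(L\psi)$. It suffices to verify the hypothesis of Proposition \ref{pr:erg}. We take $c_2$ so small that $C_1c_2^2\le\min\{1,c_1\}$.

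If $\Delta\ge0$, then $\sigma^2=c_2^2(\Delta+N^{-1/2})$, so $C_1\sigma^2-\Delta\le c_1N^{-1/2}$. By \eqref{eq:key} and Lemma \ref{lm:interp}, $E_k+G_k\le CD^2+\frac14\bar E$.

If $\Delta<0$, then $\sigma^2=c_2^2/(N\delta)$. Hence $C_1\sigma^2\le c_1N^{-1/2}$ and $|\Delta|\sigma^2N\le c_2^2$. By \eqref{eq:key} and Lemmas \ref{lm:interp} and \ref{lm:sub},
\[
E_k+G_k\le CD^2+\tfrac14\bar E+|\Delta|S_N\le CD^2+\big(\tfrac14+Cc_2^2\big)\bar E .
\]
The last coefficient is at most $1/2$ for small $c_2$.
\end{proof}

On the critical curve the stepsize in Theorem \ref{th:tseng} has order $N^{-1/4}/L$. The next result shows that oscillating stepsizes can do better.

\begin{theorem}[alternating stepsizes]\label{th:alt}
There are $\sigma\in\,]0,1/2]$ and $c_3>0$, depending only on $K$, with the following property. Let $\Delta\ge-c_3$, and take $\lambda_k=\sigma/L$ for odd $k$ and $\lambda_k=\sigma/(2L)$ for even $k$. Then Algorithm 2 satisfies $\mathrm{err}_N\le CLD^2/N$ on $\mathcal L$ for all $N\ge1$.
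\end{theorem}
\begin{proof}
For $k\ge2$ let $\beta_k:=\norm{p_k}+\norm{p_{k-1}}+\norm{e_k}+\norm{e_{k-1}}$. From \eqref{eq:shift} and $\tilde z_k=w_{k-1}-s_k-e_k$ we get
\[
s_{k-1}=s_k+\mathcal O(\beta_k),\qquad \tilde z_{k-1}-\tilde z_k=hs_k+\mathcal O(\beta_k).
\]
For even $k$ we have $\lambda_{k-1}(v_{k-1}-v_k)=s_{k-1}-2s_k=-s_k+\mathcal O(\beta_k)$. Monotonicity of $T$ then gives $h\norm{s_k}^2\le C\beta_k\norm{s_k}+C\beta_k^2$, so $\norm{s_k}\le C\beta_k$. For odd $k\ge3$ it follows that $\norm{s_k}\le C(\beta_{k-1}+\beta_k)$. Finally, $s_1=-p_1$.

By \eqref{eq:es}, these bounds give $S_k\le C(P_k+\sigma^2S_k)$. Hence $S_k\le C_2P_k$ for all small $\sigma$, with $C_2$ independent of $\sigma$. Choose $\sigma$ and $c_3$ so that also $C_2(C_1\sigma^2+c_3)\le\nu/2$. Then \eqref{eq:key} gives $E_k+G_k\le CD^2$, and Proposition \ref{pr:erg} applies.
\end{proof}

\subsection{The inertial forward-backward method}

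For instances in $\mathcal C$ we consider Algorithm 4 of \cite{AM} with constant inertia and stepsize.

\algbox{
{\bf Algorithm 3. Inertial under-relaxed forward-backward method for \eqref{eq:mip}}\\[1mm]
{\bf Input:} $z_0=z_{-1}\in\HH$ and $\lambda\in\,]0,2/L]$. For $k=1,\dots,N$:
\begin{itemize}
\item[{\bf 1:}] Set $w_{k-1}:=z_{k-1}+\alpha(z_{k-1}-z_{k-2})$.
\item[{\bf 2:}] Set $\tilde z_k:=(\lambda B+I)^{-1}\big(w_{k-1}-\lambda F(w_{k-1})\big)$ and $z_k:=(1-\tau)w_{k-1}+\tau\tilde z_k$.
\end{itemize}}

By \cite[Proposition 3.3]{AM}, for $\lambda\le1/(2L)$ this is an instance of Algorithm 1 with $\sigma=1/2$, $s_k=w_{k-1}-\tilde z_k$, $e_k=0$ and $\varepsilon_k=L\norm{s_k}^2/4$.

\begin{theorem}[ergodic rate of Algorithm 3]\label{th:fb}
Let $\Delta\ge0$ and $\lambda=\min\{1/4,c_1\}\,\delta/L$. Then Algorithm 3 satisfies $\mathrm{err}_N\le CLD^2/(N\delta)$ on $\mathcal C$.
\end{theorem}
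\begin{proof}
Since $\delta\le2$, we have $\lambda\le1/(2L)$. Moreover $R_k-\Delta S_k=(\lambda L/4-\Delta)S_k\le c_1N^{-1/2}S_k$. Apply \eqref{eq:sum}, Lemma \ref{lm:interp} and Proposition \ref{pr:erg}.
\end{proof}

\section{Lower bounds}\label{sec:low}

We use the classical device of two instances with the same record \cite{NY}. We first find a linear, strongly monotone problem on which the run stays outside a disc around the solution. We then modify the operator inside that disc in two incompatible ways. Writing $\gap_\pm$ for the gaps of the two instances, we bound $\gap_+(z)+\gap_-(z)$ from below for every $z$. A policy makes the same choices on both instances, so on one of them its output has at least half of this gap.

Replacing $F$, $B$, $z_0$, $\lambda_k$ by $LD\,F(\cdot/D)$, $LD\,B(\cdot/D)$, $Dz_0$, $\lambda_k/L$ multiplies the iterates by $D$ and the gap by $LD^2$. In the proofs we may therefore assume $L=D=1$.

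\subsection{Two lemmas}

For $t\in\CC$ with $b:=\re t>0$, and $\varrho\in\,]0,1/2]$, define maps on $\CC$ by
\begin{equation}\label{eq:Apm}
A_\pm(x):=tx\pm\frac b2\max\{\varrho-|x|,0\}.
\end{equation}

\begin{lemma}\label{lm:hide}
The maps $A_\pm$ are monotone and $\frac32|t|$-Lipschitz. They equal $tx$ for $|x|\ge\varrho$, and each has a zero in $\{|x|\le\varrho\}$. With $x':=\varrho/6$,
\begin{equation}\label{eq:hide}
\inner{x-x'}{A_-(x')}+\inner{x+x'}{A_+(-x')}=\frac{b\varrho^2}{12}\qquad\forall x\in\CC .
\end{equation}
\end{lemma}
\begin{proof}
The linear part is $b$-strongly monotone and the perturbation is $(b/2)$-Lipschitz. With $\kappa:=b/(2t)$, the point $\mp\kappa\varrho/(1+|\kappa|)$ is a zero of $A_\pm$. Since $A_+(-x')=-A_-(x')$, the left side of \eqref{eq:hide} equals $-2x'\re A_-(x')=-\frac\varrho3\big(\frac{b\varrho}{6}-\frac{5b\varrho}{12}\big)$.
\end{proof}

All runs below start with $x=1/2$. So the zeros of $A_\pm$ and the test points $\pm x'$ lie within distance $1$ of the starting point.

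If $s_k=\mu w_{k-1}$ with $\mu\in\CC$, the iteration has the characteristic equation
\begin{equation}\label{eq:char}
r^2=(1-\tau\mu)\big((1+\alpha)r-\alpha\big).
\end{equation}
For $\mu=0$ its roots are $1$ and $\alpha$. For small $|\mu|$, let $r(\mu)=1+\mathcal O(|\mu|)$ be the root near $1$.

\begin{lemma}\label{lm:root}
There are $\mu_0,C_3>0$ with the following property. Define
\[
\Gamma(\mu):=(1-\Delta)|\mu|^2-\re\mu-C_3|\mu|^4 .
\]
If $|\mu|\le\mu_0$, $\eta\ge0$ and $\Gamma(\mu)\ge-\eta$, then $|r(\mu)|\ge e^{-C\eta}$.
\end{lemma}
\begin{proof}
Write $r=r(\mu)$ and apply Lemma \ref{lm:energy} in $\CC$ with $z_k=r^k$ for $k\ge-1$, $s_k=\mu w_{k-1}$ and $z^*=0$. Here $E_1=|r|^2E_0$, $E_0=1/(2h)+\mathcal O(|\mu|)$ and $w_0=1+\mathcal O(|\mu|)$. Also $(1-\alpha)p_1=m_0-m_1=(1-r)m_0=\mathcal O(|\mu|^2)$. So \eqref{eq:energy} gives $(|r|^2-1)E_0\ge|w_0|^2\,\Gamma(\mu)$ for a suitable $C_3$. Hence $|r|^2\ge1-C\eta$. For small $\mu_0$ we also have $|r|^2\ge1/4$, and $\log u\ge4(u-1)$ on $[1/4,1]$.
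\end{proof}

\subsection{The inertial Tseng method}

\begin{theorem}[lower bound for Algorithm 2]\label{th:low}
Let $N\ge1$ and $V\ge1$. There are two instances in $\mathcal V$, with $\HH=\Omega=\R^4$, the same $z_0$, and $B$ the normal cone operator of the same plane, such that:
\begin{itemize}
\item[\emph{(a)}] for all stepsizes satisfying \eqref{eq:BV}, $N$ iterations of Algorithm 2 produce the same record on both instances;
\item[\emph{(b)}] $\gap_+(z)+\gap_-(z)\ge cV^{-1}LD^2\psi$ for every $z\in\R^4$.
\end{itemize}
Consequently, every policy that obeys \eqref{eq:BV} has worst-case gap at least $\frac c2V^{-1}LD^2\psi$ on $\mathcal V$.
\end{theorem}
\begin{proof}
An $(L/V)$-Lipschitz operator is $L$-Lipschitz. Replacing $L$ by $L/V$ and scaling, we may assume $V=L=D=1$. In particular $\lambda_k\le1$.

Let $\HH=\CC^2$ and $z_0=(1/2,0)$. Let $B$ be the normal cone operator of $\CC\times\{0\}$, and set
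\[
F_0(x,\xi):=(tx+\gamma\xi,\,-\gamma x),\qquad F_\pm(x,\xi):=(A_\pm(x)+\gamma\xi,\,-\gamma x),
\]
where $0<\gamma\le1/2$, $|t|\le\gamma/2$ and $b=\re t>0$. These operators are monotone and $1$-Lipschitz. Since $(F_\pm+B)(x,0)=\{A_\pm(x)\}\times\CC$, Lemma \ref{lm:hide} shows that $(F_\pm,B)$ define instances in $\mathcal V$ and that
\begin{equation}\label{eq:gapsum}
\gap_+(z)+\gap_-(z)\ge b\varrho^2/12\qquad\forall z\in\HH .
\end{equation}
We analyze the run on $F_0$, and choose $\gamma$, $t$ and $\varrho$ in that order.

\medskip\noindent\emph{Step 1: the run follows one eigenvalue.}
For a stepsize $\lambda\in[0,1]$ and an extrapolated point $w=(x,\xi)$, we have $\tilde z=(\tilde x,0)$ with $\tilde x=x-\lambda(tx+\gamma\xi)$. Put $u:=w-\tilde z$. By \eqref{eq:ek}, $e=\lambda F_0u$ and $s=u-e=W(\lambda)w$, where
\[
W(\lambda):=\begin{pmatrix}1-\lambda t&-\lambda\gamma\\ \lambda\gamma&1\end{pmatrix}
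\begin{pmatrix}\lambda t&\lambda\gamma\\0&1\end{pmatrix}.
\]
We have $W(0)=\operatorname{diag}(0,1)$, $\norm{W(\lambda)-W(\lambda')}\le C\gamma|\lambda-\lambda'|$ and $\det W(\lambda)=\lambda t(1+\mathcal O(\gamma))$. For small $\gamma$, one eigenvalue of $W(\lambda)$ is $1+\mathcal O(\gamma)$. The other one, $\mu=\mu(\lambda)$, therefore satisfies
\begin{equation}\label{eq:mu}
\tfrac12\lambda|t|\le|\mu|\le2\lambda|t|\le\mu_0 .
\end{equation}
The vectors $X_k:=(z_k,z_{k-1})$ obey $X_k=M_kX_{k-1}$, where
\begin{equation}\label{eq:M}
M_k:=\begin{pmatrix}(1+\alpha)(I-\tau W(\lambda_k))&-\alpha(I-\tau W(\lambda_k))\\ I&0\end{pmatrix}.
\end{equation}
Define $M_0$ by the same formula with $\lambda_0=0$. Its eigenvalues are $1$, $\alpha$, and the roots of \eqref{eq:char} with $\mu=1$. The latter lie in the open unit disc by the Schur--Cohn test, because $0\le(1-\tau)\alpha<1$ and $0\le(1-\tau)(1+\alpha)<1+(1-\tau)\alpha$.

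Moreover $M_0X_0=X_0$, and \eqref{eq:BV} gives $\sum_k\norm{M_k-M_{k-1}}\le C\gamma$. For small $\gamma$, the dominant eigenvalue of $M_k$ is $r(\mu(\lambda_k))$, and Lemma \ref{lm:lev} yields
\[
X_k=\pi_k\big(X_0+\mathcal O(\gamma)\big),\qquad \pi_k:=\prod_{j=1}^kr(\mu(\lambda_j)).
\]
So the first coordinates of $w_{k-1}$ and $\tilde z_k$ both have the form $\pi_{k-1}(\frac12+\mathcal O(\gamma))$. We now fix $\gamma$, depending only on $K$, so small that all the above holds and these coordinates have modulus at least $|\pi_{k-1}|/4$.

\medskip\noindent\emph{Step 2: the size of the eigenvalue.}
Let $\lambda\in\,]0,1]$, and let $w$ be a unit eigenvector of $W(\lambda)$ for $\mu$. Define $\tilde z,u,e$ and $s=\mu w$ as in Step 1. The first coordinate of $s$ is $\lambda t\tilde x$, and $\inner{F_0u}{u}=b|x-\tilde x|^2$. Since $w=\tilde z+s+e$ and $s=u-e$,
\[
\re\mu=\inner ws=\inner{\tilde z}{s}+\norm s^2+\inner eu-\norm e^2
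=|\mu|^2+\lambda b\big(|\tilde x|^2+|x-\tilde x|^2\big)-\norm e^2 .
\]
Here $|x-\tilde x|\le1$ and $|\tilde x|\le2$. The matrix $F_0$ is $\gamma$ times a unitary matrix plus a matrix of norm $|t|\le\gamma/2$. Hence $\frac12\gamma\lambda\norm u\le\norm e\le\norm u$. It follows that $|\mu|=\norm s\le2\norm u$ and $\norm e\ge\gamma\lambda|\mu|/4$. Thus
\[
\Gamma(\mu)\ge|\mu|^2\Big(\frac{\gamma^2\lambda^2}{16}-\Delta-C_3|\mu|^2\Big)-5\lambda b .
\]
Put $c_0:=\gamma^2/32$ and fix $t_0\in\,]0,\gamma/2]$ with $4C_3t_0^2\le c_0$. For $|t|\le t_0$, \eqref{eq:mu} gives
\begin{equation}\label{eq:Gam}
\Gamma(\mu(\lambda))\ge|\mu|^2(c_0\lambda^2-\Delta)-5\lambda b .
\end{equation}

\medskip\noindent\emph{Step 3: one choice of $t$ serves all stepsizes.}
Choose $t$ with
\[
\re t=b=b_0\psi,\qquad |t|=\begin{cases}t_0/(\sqrt N\delta),&\Delta\ge0,\\ t_0,&\Delta<0.\end{cases}
\]
In both cases $|t|\le t_0$ and $b/|t|=(b_0/t_0)\sqrt{\delta/N}$. Since $\delta$ is bounded on $K$, such a $t$ exists if the constant $b_0>0$ is small. We also require $20b_0\le c_0t_0^2$. We claim that
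\begin{equation}\label{eq:claim}
\Gamma(\mu(\lambda))\ge-C/N\qquad\forall\lambda\in\,]0,1].
\end{equation}

Suppose first that $\Delta\ge0$. If $c_0\lambda^2\le2\delta$, then \eqref{eq:mu} and \eqref{eq:Gam} give
\[
\Gamma\ge-4\lambda^2|t|^2\delta-5\lambda b\ge-\frac1N\Big(\frac{8t_0^2}{c_0}+5b_0\sqrt{2/c_0}\Big).
\]
Otherwise $c_0\lambda^2-\Delta\ge\delta$ and $\lambda\ge\sqrt\delta$, so
\[
\Gamma\ge\lambda\big(\tfrac14|t|^2\delta^{3/2}-5b\big)=\lambda\psi\big(\tfrac14t_0^2-5b_0\big)\ge0 .
\]
Suppose now that $\Delta<0$. Two applications of Young's inequality give
\[
\lambda\psi\le\tfrac12\big(\lambda^2\delta+N^{-1}\big)\le\lambda^4+|\Delta|\lambda^2+N^{-1}.
\]
Hence $\Gamma\ge\frac14c_0t_0^2(\lambda^4+|\Delta|\lambda^2)-5b_0\lambda\psi\ge-5b_0/N$. This proves \eqref{eq:claim}.

\medskip\noindent\emph{Step 4: conclusion.}
By \eqref{eq:claim} and Lemma \ref{lm:root}, there is $C_4>0$, depending only on $K$, with $|\pi_k|\ge e^{-C_4}$ for $0\le k\le N$. Take $\varrho:=e^{-C_4}/4$. By Step 1, the run on $F_0$ evaluates $F_0$ only at points with $|x|\ge\varrho$, where $F_0=F_+=F_-$. By induction on $k$, the three runs have the same record. This is (a), and (b) follows from \eqref{eq:gapsum}.
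\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] The two instances do not depend on the policy. So the bound also holds in expectation for randomized policies.
\item[(ii)] Inequality \eqref{eq:Gam} explains the exponent $3/4$. For $\Delta=0$, a step of size $\lambda$ pushes the orbit outwards by order $\lambda^4$, while strong monotonicity pulls it inwards by order $\lambda b$. The best net contraction per step has order $b^{4/3}$, which equals $1/N$ when $b=N^{-3/4}$.
\item[(iii)] For $\Delta\le0$ we have $|t|=t_0$. Every $v\in T(\tilde z_k)$ with $k\le N$ then has norm at least $cLD/V$. So under \eqref{eq:BV} the worst-case pointwise residual does not decay at all, although the ergodic error does.
\end{itemize}

For larger inertia, oscillating stepsizes no longer help. The next theorem covers, for example, $\tau=1$ and $\alpha>1/2$.

\begin{theorem}[lower bound for arbitrary stepsizes]\label{th:any}
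Let $\tau>2(1-\alpha)$. There is $c=c(\alpha,\tau)>0$ such that every policy for Algorithm 2 with stepsizes in $]0,1/L]$ has gap at least $cLD^2/\sqrt N$ on some instance with $\HH=\Omega=\R^2$ and $B=0$.
\end{theorem}
\begin{proof}
In this proof the constants depend on $(\alpha,\tau)$. The hypothesis says that $h>2$. Take $\HH=\CC$, $z_0=1/2$ and $F_0(x)=tx$, where $|t|$ is a small constant and $b=\re t=|t|/(2\sqrt N)$. For the run on $F_0$ we have $\tilde z_k=(1-\lambda_kt)w_{k-1}$ and $s_k=\mu_kw_{k-1}$, with $\mu_k=\lambda_kt(1-\lambda_kt)$.

Let $\chi_k:=m_k/y_k$, so that $\chi_0=0$ and $w_k=(1+a\chi_k)y_k$. By \eqref{eq:rec},
\[
\frac{y_k}{y_{k-1}}=1-h\mu_k(1+a\chi_{k-1}),\qquad
\chi_k=\frac{\alpha\chi_{k-1}+(1-\alpha)\mu_k(1+a\chi_{k-1})}{1-h\mu_k(1+a\chi_{k-1})}.
\]
If $|\chi_{k-1}|\le2|t|$ and $|t|$ is small, then $y_k\ne0$ and $\chi_k=\alpha\chi_{k-1}+(1-\alpha)\lambda_kt+\mathcal O(\lambda_k|t|^2)$. Define $\bar\lambda_0:=0$ and $\bar\lambda_k:=\alpha\bar\lambda_{k-1}+(1-\alpha)\lambda_k\in[0,1]$. Induction gives $|\chi_k-t\bar\lambda_k|\le C|t|^2\bar\lambda_k$ and $|\chi_k|\le2|t|$ for all $k$. Expanding the logarithm to second order,
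\[
\log\Big|\frac{y_k}{y_{k-1}}\Big|=-hb\lambda_k-h\re(t^2)\,\lambda_k\Big[\Big(\frac h2-1\Big)\lambda_k+a\bar\lambda_{k-1}\Big]
+\mathcal O\big(|t|^3\lambda_k(\lambda_k+\bar\lambda_{k-1})\big).
\]
Both coefficients in the bracket are positive, and $-\re(t^2)=|t|^2-2b^2\ge|t|^2/2$. So, for a small fixed $|t|$, the right side is at least $-hb\lambda_k+c\lambda_k^2\ge-Cb^2\ge-C/N$.

Hence $|y_k|\ge c$ for $k\le N$. There is therefore a constant $\varrho\in\,]0,1/2]$ with $|w_{k-1}|,|\tilde z_k|\ge\varrho$ for $1\le k\le N$. The instances $F=A_\pm$ then have the same record, and \eqref{eq:hide} completes the proof.
\end{proof}

\subsection{The inertial forward-backward method}

\begin{theorem}[lower bounds for constant stepsizes]\label{th:fblow}
Consider any policy that uses a constant stepsize $\lambda\in\,]0,2/L]$.
\begin{itemize}
\item[\emph{(a)}] If $\Delta\ge0$, then with Algorithm 3 its gap is at least $cLD^2/(N\delta)$ on some instance in $\mathcal C$ with $\HH=\R^2$.
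\item[\emph{(b)}] If $\Delta<0$, then with Algorithm 2 or 3 its gap is at least $c\Delta^2D^2/\lambda$ on some instance with $\HH=\Omega=\R^2$ and $F=0$, whatever the value of $N$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\HH=\CC$ and $z_0=1/2$. The stepsize is chosen before the first iteration, so the instances may depend on it. Let $t=b+i\omega$ with $b>0$, and let $f\in\CC$ satisfy
\begin{equation}\label{eq:f}
|f|^2\le\re f\le b/2 .
\end{equation}
Then $F(x):=fx$ is $1$-cocoercive. The maps $B_\pm:=A_\pm-F$ are continuous and monotone, hence maximal monotone. If $f=0$, Algorithms 2 and 3 coincide.

For the linear operator $B_0(x):=(t-f)x$, Algorithm 3 has $s_k=\mu w_{k-1}$ and $\tilde z_k=(1-\mu)w_{k-1}$, where
\[
\mu=\frac{\lambda t}{1+\lambda(t-f)},\qquad |\mu|\le\lambda|t| .
\]
Since $\re\mu=|\mu|^2\re(1/\mu)$,
\begin{equation}\label{eq:Gfb}
\Gamma(\mu)=|\mu|^2\Big(\re\frac ft-\Delta-\frac{b}{\lambda|t|^2}-C_3|\mu|^2\Big).
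\end{equation}
Suppose that $\lambda|t|$ is below a small constant and that $\Gamma(\mu)\ge-C/N$. Apply Lemma \ref{lm:lev} to the $2\times2$ matrices obtained from \eqref{eq:M} by replacing $W(\lambda_k)$ with $0$ for $k=0$ and with $\mu$ for $k\ge1$. It shows that $w_{k-1}$ and $\tilde z_k$ have the form $r(\mu)^{k-1}(\frac12+\mathcal O(|\mu|))$. By Lemma \ref{lm:root}, their moduli are at least a constant $\varrho\in\,]0,1/2]$ for $k\le N$.

Then $B_\pm(\tilde z_k)=B_0(\tilde z_k)$, so $\tilde z_k$ also solves the resolvent equations for $B_\pm$. The two instances have the same record, and \eqref{eq:hide} gives a gap of at least $cb$ on one of them. It remains to choose $t$ and $f$. Let $t_0>0$ be a small constant. In each case below, $b\le|t|$ and $\lambda|t|\le Ct_0$.

\medskip\noindent\emph{Case 1: $\Delta\ge0$ and $\lambda\le32\delta$.}
Take $f=0$ and $t=b=t_0/(\lambda N)$. Then $\Gamma(\mu)\ge-C|\mu|\ge-C/N$ and $b\ge t_0/(32N\delta)$.

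\medskip\noindent\emph{Case 2: $\Delta\ge0$ and $\lambda>32\delta$.}
Take $|t|=t_0/\sqrt\lambda$, $b=t_0^2\lambda/16$ and $f=b/2+i\lambda\omega/8$. Then $|f|^2\le b^2/4+b/4\le b/2$, so \eqref{eq:f} holds. Also
\[
\re\frac ft=\frac{b^2/2+\lambda\omega^2/8}{|t|^2}\ge\frac\lambda8,\qquad \frac{b}{\lambda|t|^2}=\frac\lambda{16},\qquad\Delta\le\frac\lambda{32}.
\]
By \eqref{eq:Gfb}, $\Gamma(\mu)\ge|\mu|^2\lambda(\frac1{32}-C_3t_0^2)\ge0$. Since $\delta^2\ge1/N$, we have $b\ge2t_0^2\delta\ge2t_0^2/(N\delta)$. Together with Case 1, this proves (a).

\medskip\noindent\emph{Case 3: $\Delta<0$.}
Take $f=0$, $|t|=t_0\sqrt{|\Delta|}/\lambda$ and $b=t_0^2\Delta^2/(2\lambda)$. By \eqref{eq:Gfb}, $\Gamma(\mu)\ge|\mu|^2|\Delta|(\frac12-C_3t_0^2)\ge0$. This proves (b).
\end{proof}

\noindent{\bf Remark.} Since $\mathcal C\subset\mathcal L$, Theorem \ref{th:tseng} applies to cocoercive problems too. On the critical curve, with constant stepsizes, Tseng's second forward step thus improves their optimal rate from $N^{-1/2}$ to $N^{-3/4}$.

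\section{Concluding remarks}\label{sec:cr}

With constant stepsizes in the usual ranges, the inertial Tseng and forward-backward methods admit a worst-case $\mathcal O(1/N)$ gap exactly when $\Delta>0$. This is precisely the region where Assumption (A) of \cite{AM} holds for some $\sigma>0$. For Tseng's method the same is true for stepsizes of bounded variation, and \eqref{eq:psi} gives the optimal order on mixed variational inequalities for all $0<\alpha<1$ and $0<\tau\le1$.

Three questions are not settled here. The lower bound for the forward-backward method is proved only for constant stepsizes. For Tseng's method with unrestricted stepsizes, Theorems \ref{th:alt} and \ref{th:any} leave out the parameters with $\Delta<-c_3$ and $\tau\le2(1-\alpha)$. Finally, the stepsizes in Theorems \ref{th:tseng} and \ref{th:fb} depend on $N$, and we have not determined the cost of not knowing $N$ in advance.

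\appendix
\section{An auxiliary result}

The following is a uniform, finite-horizon version of the discrete Levinson theorem (cf.\ Benzaid and Lutz \cite{BL}). We include a proof because the uniformity is needed above.

\begin{lemma}\label{lm:lev}
Let $\mathcal M$ be a compact set of complex $n\times n$ matrices. Suppose that each has $1$ as an algebraically simple eigenvalue and all other eigenvalues in the open unit disc. There are $\epsilon_0,C>0$, depending only on $\mathcal M$, with the following property. Let $M_0\in\mathcal M$ and $M_0X_0=X_0$, and let $M_1,\dots,M_N$ be matrices with
\[
\epsilon:=\sum_{k=1}^N\norm{M_k-M_{k-1}}\le\epsilon_0 .
\]
Then each $M_k$ has a unique eigenvalue $r_k$ of largest modulus, $|r_k-1|\le C\epsilon<1$, and
\[
\big\|(r_1\cdots r_k)^{-1}M_k\cdots M_1X_0-X_0\big\|\le C\epsilon\norm{X_0}\qquad(1\le k\le N).
\]
\end{lemma}
\begin{proof}
By compactness, it suffices to treat the case where all the $M_k$ lie in a small ball around a fixed $\bar M\in\mathcal M$. On such a ball the dominant eigenvalue $r(M)$ is simple. So $r(M)$ and its spectral projection $\Pi(M)$ are analytic in $M$, and Lipschitz after shrinking the ball \cite[Chapter II]{Kat}. The matrix $\bar M(I-\Pi(\bar M))$ has spectral radius less than $1$. Choose a norm on $\CC^n$ in which it is a strict contraction. Shrinking the ball again, we have $\norm{M(I-\Pi(M))}\le|r(M)|$ on it.

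Let $Y_k:=(r_1\cdots r_k)^{-1}M_k\cdots M_1X_0$ and $\Pi_k:=\Pi(M_k)$. Then
\[
\Pi_kY_k=\Pi_kY_{k-1},\qquad\norm{(I-\Pi_k)Y_k}\le\norm{(I-\Pi_k)Y_{k-1}} .
\]
Put $\eta_k:=\norm{\Pi_kY_k-X_0}+\norm{(I-\Pi_k)Y_k}$. We have $\eta_0=0$, $\norm{Y_k-X_0}\le\eta_k$ and
\[
\eta_k\le\eta_{k-1}+2\norm{\Pi_k-\Pi_{k-1}}\norm{Y_{k-1}}
\le\eta_{k-1}+C\norm{M_k-M_{k-1}}\big(\norm{X_0}+\eta_{k-1}\big).
\]
Hence $\eta_k\le(e^{C\epsilon}-1)\norm{X_0}$. The claim follows by equivalence of norms.
\end{proof}

\end{document}
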